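\documentclass[10pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\stan}{\sigma_{\rm tan}}
\newcommand{\snor}{\sigma_{\rm nor}}
\newcommand{\yls}{y^{\rm ls}}

\begin{document}

\title{Matching Bounds on the Trade-off Between Gradient Samples and Jacobian Products in Matrix-Free Equality Constrained Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
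\maketitle

\begin{abstract}
Dimension-independent upper and lower complexity bounds are established for finding an approximate stationary point of a smooth stochastic objective function subject to deterministic equality constraints, when the constraint Jacobian is available only through matrix-vector products. The Jacobian is required to be Lipschitz continuous with singular values in $[1,\kappa]$, a feasible starting point is given, and every gradient sample is drawn afresh. It is shown that the number of samples needed under a given budget of products is governed by the variance that remains after the best polynomial filter of a corresponding degree is applied to the noise. The bounds match up to a universal constant factor in each budget, both for nonlinear constraints and for linear constraints with any prescribed singular values. The lower bound applies to all randomized algorithms and uses only additive isotropic Gaussian noise. As a consequence, noise normal to the constraints, which has no effect on an exact sequential quadratic optimization step, can prevent every matrix-free algorithm from being optimal in both resources. When the tangential variance is at most $\epsilon^2$ and the normal variance is fixed, accuracy $\epsilon$ can be reached with $O(\epsilon^{-2})$ samples or with $O(\kappa\epsilon^{-2})$ products, but any algorithm using $O(\kappa\epsilon^{-2})$ products needs $\Omega(\epsilon^{-4})$ samples.
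\end{abstract}

\section{Introduction}\label{sec.introduction}

This paper determines how much linear algebra is needed to make full use of stochastic gradients when solving
\begin{equation}\label{prob.opt}
  \min_{x\in\R^n}\ f(x)\ \ \text{s.t.}\ \ c(x)=0,\ \ \text{with}\ \ f(x)=\E[F(x,\omega)].
\end{equation}
Here $f:\R^n\to\R$ is smooth and possibly nonconvex, its gradient can only be sampled, and $c:\R^n\to\R^m$ is smooth and deterministic. Our interest is in problems so large that the Jacobian $J$ of $c$ is used only through products with vectors, as is common when the constraints discretize a partial differential equation.

A sequential quadratic optimization (SQO) method for \eqref{prob.opt} that solves one linear system exactly for each gradient sample was proposed in \cite{BCRZ}, and its iteration complexity was analyzed in \cite{COR}. Curtis, Robinson, and Zhou \cite{CRZ} showed that the systems may instead be solved inexactly by a Krylov method. To the relative termination tests of the deterministic theory \cite{BCN} they add the requirement that the residuals be $O(\beta)$, where $\beta$ is the parameter that scales the step size. Conditioned on good behavior of the merit parameter, they bound the long-run average of a squared stationarity measure by $O(\beta)$, with a constant that depends on the total variance of the samples. For accuracy $\epsilon$, this suggests solving on the order of $\epsilon^{-4}$ systems, each to a tolerance of order $\epsilon^2$. O'Neill and Tang \cite{OT} have since proved an $O(\epsilon^{-4})$ iteration bound for a related inexact method. The exponent agrees with the lower bound of \cite{ACDFSW} for unconstrained problems.

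This agreement leaves the price of inexactness undetermined. The formula for the tangential step in \cite[Section~3.2]{CRZ} shows that an exact step depends on the gradient noise only through its projection onto $\Null(J)$. (See \cite{DR} for the role of this projection in asymptotic statistics.) A truncated solve also lets through some of the noise in $\Range(J^T)$, which can be by far the larger part. For isotropic noise, as used in the CUTEst experiments of \cite{CRZ}, the ratio of normal to tangential variance is $m/(n-m)$. This ratio is large whenever there are few degrees of freedom, as in boundary control. Normal noise can be removed with more Krylov iterations or averaged out with more samples. We ask for the best possible exchange between these two resources, and in particular whether warm starts, recycled subspaces, or randomization can make the exchange unnecessary.

The lower bounds of which we are aware treat the two resources separately. The bound in \cite{ACDFSW} counts only samples. For exact gradients and linear constraints with condition number $\kappa$, methods that obey a linear span restriction need $\Omega(\kappa\epsilon^{-2})$ products \cite{LLX,SH}. For consensus constraints, bounds of these two types are known to be attainable together up to a logarithmic factor \cite{LD}. For a single linear system, $\Omega(\kappa\log(1/\epsilon))$ products are needed even by randomized algorithms \cite{DEM,Shamir}. This last result does not say whether the cost must be paid again in every iteration of an optimization method that works with the same matrix throughout.

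\subsection{Contributions}

Suppose that the singular values of the Jacobian lie in $[1,\kappa]$ everywhere, that the starting point is feasible, and that samples are drawn afresh. Let $\Lambda$ bound the curvature of the Lagrangian, let $\Delta$ bound the initial objective gap, and put $K:=\Lambda\Delta/\epsilon^2$, which we take to exceed a universal constant. All budgets are independent of the dimension. Section~\ref{sec.model} gives the precise setting, in which we prove the following.

(i) We define a \emph{filtered variance} $V(t)$, which is the variance left by the best stable polynomial filter of degree $t$ in $J^TJ$. Up to a universal constant factor in each budget, we show that
\[
  Kt\ \text{ products}\qquad\text{make}\qquad K\big(1+V(t)/\epsilon^2\big)\ \text{ samples necessary and sufficient}
\]
(Theorem~\ref{thm.main}). For linear constraints, this holds for every prescribed set of singular values and every allocation of positive noise variances to the singular subspaces. The lower bound applies to arbitrary randomized algorithms, even if the noise is additive, isotropic, and Gaussian and each sample comes with the exact objective value. The upper bound is attained by an inexact SQO method and needs no assumption on a merit parameter.

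(ii) The same law holds for nonlinear constraints with tangential variance $\stan^2$ and normal variance $\snor^2$. There, on the order of $K(1+\stan^2/\epsilon^2)$ samples are always needed. If the sample budget $N_g$ is at least a universal multiple of this number, then the least possible number of products is
\begin{equation}\label{eq.frontier}
  \Theta\left(\kappa K\log\left(2+\frac{K\snor^2}{N_g\,\epsilon^2}\right)\right)
\end{equation}
(Corollary~\ref{cor.frontier}). This shows how far the scheme of \cite{CRZ} can be improved. The number of linear solves can be reduced to $O(K)$, and the total variance can be replaced by the tangential variance. However, no algorithm obtains the second improvement without a logarithmic number of multiples of $\kappa K$ products, the logarithm being that of $2+\snor^2/(\stan^2+\epsilon^2)$.

The lower bound uses a chain of hidden directions, an idea that we take from \cite{CDHS,ACDFSW}. The oracle in \cite{ACDFSW} withholds the next direction most of the time, which additive noise cannot do. We therefore construct a chain in which the next link appears only after the current direction has been \emph{separated} from the noise and from $\Range(J^T)$. Our treatment of random rotations and our use of polynomial duality follow \cite{CDLLN,DEM,Shamir}. A chain of stages that each require a Krylov polynomial of high degree also appears in \cite{ZWZ}, for unconstrained problems with exact gradients.

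\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $[q]:=\{1,\dots,q\}$, and $\tau_+:=\max\{\tau,0\}$. For $J$ of full row rank, $J^\dagger:=J^T(JJ^T)^{-1}$. The orthogonal projectors onto $\Range(J(x)^T)$ and $\Null(J(x))$ are $Q(x):=J(x)^\dagger J(x)$ and $P(x):=I-Q(x)$. A subscript $k$ on a problem function indicates evaluation at the iterate $x_k$.

\subsection{Organization}

Section~\ref{sec.model} describes the oracle model, the problem classes, and the algorithm that attains the upper bound. Section~\ref{sec.analysis} contains the proofs and ends with the main theorem. Section~\ref{sec.conclusion} discusses what remains open.

\section{Oracle Model and Algorithm}\label{sec.model}

Fix $\Lambda>0$, $\Delta>0$, $\epsilon>0$, and $\kappa\geq2$, and recall that $K=\Lambda\Delta/\epsilon^2$. All problems that we consider satisfy the following assumption.

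\begin{assumption}\label{ass.main}
The functions $f$ and $c$ are continuously differentiable on $\R^n$, with $m\leq n$, $c(0)=0$, and $f(0)-\inf f\leq\Delta$. For every $x$, the $m$ singular values of $J(x)$ lie in $[1,\kappa]$. There are constants $L\geq0$, $\Gamma\geq0$, and $G\geq\epsilon$ with $L+\Gamma G\leq\Lambda$ such that $\nabla f$ is $L$-Lipschitz, $J$ is $\Gamma$-Lipschitz, and $\|\nabla f\|\leq G$ on $\R^n$.
\end{assumption}

The smoothness and rank conditions are global versions of those in \cite{CRZ}, with $c$ scaled so that the lower bound on the singular values is one. The feasible starting point sets aside the cost of solving $c(x)=0$, which does not involve the noise. We call $x$ \emph{$\epsilon$-stationary} if
\begin{equation}\label{eq.chi}
  \chi(x):=\|P(x)\nabla f(x)\|+\Lambda\|J(x)^\dagger c(x)\|\leq\epsilon.
\end{equation}
The first term equals $\min_y\|\nabla f(x)+J(x)^Ty\|$, and the second is a multiple of the length of the exact normal step. Stricter feasibility requirements are addressed after Lemma~\ref{lem.upper}.

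\subsection{Samples and products}

An algorithm learns about a problem through two kinds of calls. A \emph{sample} at $x$ returns $f(x)$ and $\nabla f(x)+\xi$, where $\xi$ is drawn afresh from a distribution with mean zero that may depend on $x$. (Our own algorithm ignores the value $f(x)$.) A \emph{product} returns one of $c(x)$, $J(x)v$, or $J(x)^Ty$, for arguments chosen by the algorithm.

An \emph{algorithm} is any measurable, possibly randomized rule that chooses calls adaptively and then returns a point. It knows $(n,m)$ and the parameters of the problem class, and its memory and computation are unrestricted. It \emph{solves a class with budget} $(N_g,N_J)$ if, on every problem in the class and in every dimension, it uses at most $N_g$ samples and $N_J$ products and returns an $\epsilon$-stationary point with probability at least $1/2$. Budgets are finite.

The model includes the method of \cite{CRZ}, stopped at a given budget, with an unpreconditioned Krylov solver and any Hessian approximations built from the observed data. It does not provide second derivatives, nor does it allow one realization of $\omega$ to be used at two points.

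\subsection{Problem classes and the filtered variance}

For an integer $t\geq1$, a \emph{filter of degree $t$} is a real polynomial $\pi$ of degree at most $t$ with $\pi(0)=1$. The matrix $\pi(J^TJ)$ acts as the identity on $\Null(J)$ and serves as an approximation of $P$. We call the filter \emph{stable} for a class if $|\pi(s^2)|\leq1/4$ for every singular value $s$ that the class permits. We study two classes, each with its own filtered variance $V$.

\begin{tcolorbox}[colback=white]
\textbf{Linear class.} Let $s_0:=0$, and let $1\leq s_1<\dots<s_q\leq\kappa$ and positive numbers $w_0,\dots,w_q$ be given. The class consists of the problems satisfying Assumption~\ref{ass.main} for which $c(x)=Ax$, the singular values of $A$ belong to $\{s_1,\dots,s_q\}$, and at every $x$
\[
  \E[\|\Pi_i\xi\|^2]\leq w_i\ \ \text{for all}\ \ i\in\{0,\dots,q\},
\]
where $\Pi_i$ is the orthogonal projector onto $\Null(A^TA-s_i^2I)$. Define
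\begin{equation}\label{eq.Vlin}
  V(t):=\min\Big\{\sum_{i=0}^qw_i\,\pi(s_i^2)^2:\ \pi\text{ is a stable filter of degree }t\Big\},
\end{equation}
with $V(t):=\infty$ if there is no such filter.
\end{tcolorbox}

\begin{tcolorbox}[colback=white]
\textbf{Nonlinear class.} Let $\stan>0$ and $\snor>0$ be given. The class consists of all problems satisfying Assumption~\ref{ass.main} for which, at every $x$,
\[
  \E[\|P(x)\xi\|^2]\leq\stan^2\ \ \text{and}\ \ \E[\|Q(x)\xi\|^2]\leq\snor^2.
\]
With $\theta_t:=1/\cosh\big(t\log\frac{\kappa+1}{\kappa-1}\big)$, define
\begin{equation}\label{eq.Vnon}
  V(t):=\begin{cases}\stan^2+\theta_t^2\snor^2&\text{if }\theta_t\leq1/4,\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
\end{tcolorbox}

The minimum in \eqref{eq.Vlin} is attained, since the vectors $(\pi(s_i^2))_{i\in[q]}$ of the stable filters form a compact set. When $V(t)<\infty$, let $\pi_t$ denote a minimizer in the case of the linear class. In the case of the nonlinear class, let
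\begin{equation}\label{eq.cheb}
  \pi_t(\tau):=\theta_t\,\mathsf T_t\Big(\frac{\kappa^2+1-2\tau}{\kappa^2-1}\Big),
\end{equation}
where $\mathsf T_t$ is the Chebyshev polynomial of the first kind. This is a filter with $|\pi_t|\leq\theta_t$ on $[1,\kappa^2]$. Since $2/\kappa\leq\log\frac{\kappa+1}{\kappa-1}\leq4/\kappa$, one has
\begin{equation}\label{eq.theta}
  e^{-4t/\kappa}\leq\theta_t\leq2e^{-2t/\kappa}.
\end{equation}

\subsection{Computing a step}

As in \cite{CRZ}, each step of Algorithm~\ref{alg.main} combines an inexact normal direction $v_k$ with an inexact tangential direction $u_k$, and the tangential solve starts from the previous multiplier. We take the identity as the Hessian approximation and apply the fixed filter $\pi_t$ in both solves. (Chebyshev filters are a standard device for linear constraints; see \cite{SH,SCKR}.) The tangential direction is normalized, which keeps the constraint violation small for every realization of the noise. By Horner's rule, an iteration uses at most $4t+1$ products.

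\begin{algorithm}[ht]
\caption{Filtered stochastic SQO}\label{alg.main}
\begin{algorithmic}[1]
\Require a degree $t$ with $V(t)<\infty$, and the polynomial $\varphi$ defined by $\pi_t(\tau)=1-\tau\varphi(\tau)$
\State set $\alpha\gets\epsilon/(300\Lambda)$, $\bar k\gets\lceil2400K\rceil$, $b\gets\lceil112^2V(t)/\epsilon^2\rceil$, $x_0\gets0$, and $y_{-1}\gets0$
\For{$k=0,\dots,\bar k-1$}
  \State let $g_k$ be the average of $b$ gradient samples at $x_k$
  \State set $v_k\gets-J_k^T\varphi(J_kJ_k^T)c_k$
  \State set $y_k\gets y_{k-1}-\varphi(J_kJ_k^T)J_k(g_k+J_k^Ty_{k-1})$ and $u_k\gets-(g_k+J_k^Ty_k)$
  \State set $d_k\gets v_k+\alpha u_k/\|u_k\|$ (or $d_k\gets v_k$ if $u_k=0$) and $x_{k+1}\gets x_k+d_k$
\EndFor
\State \Return a point $\hat x$ chosen uniformly at random from $x_0,\dots,x_{\bar k-1}$
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec.analysis}

The analysis has four parts. Section~\ref{sec.upper} bounds the cost of Algorithm~\ref{alg.main}. Section~\ref{sec.hard} constructs a hard objective function, which Section~\ref{sec.lower} turns into a lower bound for all algorithms. Section~\ref{sec.main} combines the two bounds.

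\subsection{Upper bound}\label{sec.upper}

Consider a run of Algorithm~\ref{alg.main} on a problem from either class. For the analysis, define
\[
  z_k:=J_k^\dagger c_k,\qquad \yls_k:=-(J_k^\dagger)^T\nabla f_k,\qquad \xi_k:=g_k-\nabla f_k,\qquad \nu:=\sqrt{V(t)/b}.
\]
Then $\nabla f_k+J_k^T\yls_k=P_k\nabla f_k$. Since $\|J_k^\dagger\|\leq1$, one has $\|\yls_k\|\leq G$, so the function $f+c^T\yls_k$ has a $\Lambda$-Lipschitz gradient. Assumption~\ref{ass.main} also gives $\Gamma\alpha\leq1/300$ and
\begin{equation}\label{eq.transfer}
  \|J(x)^\dagger J(x')\|\leq1+\Gamma\|x-x'\|\ \ \text{for all}\ \ x,x'\in\R^n.
\end{equation}
By the definition of $\varphi$,
\begin{equation}\label{eq.filtered}
  z_k+v_k=\pi_t(J_k^TJ_k)z_k\ \ \text{and}\ \ u_k=-\pi_t(J_k^TJ_k)(g_k+J_k^Ty_{k-1}),
\end{equation}
where $\pi_t(J_k^TJ_k)$ has norm at most $1/4$ on $\Range(J_k^T)$.

We begin with bounds that do not depend on the noise.

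\begin{lemma}\label{lem.steps}
For all $k$, one has $\|z_k\|\leq2\alpha$, $\|d_k\|\leq4\alpha$, and $\|J_{k+1}^T(\yls_{k+1}-\yls_k)\|\leq8\Lambda\alpha$.
\end{lemma}
\begin{proof}
We have $z_0=0$. If $\|z_k\|\leq2\alpha$, then \eqref{eq.filtered} gives $\|z_k+d_k\|\leq\frac32\alpha$, and hence $\|d_k\|\leq4\alpha$. Since $\|c_{k+1}-J_k(z_k+d_k)\|\leq\frac12\Gamma\|d_k\|^2$, it follows from \eqref{eq.transfer} that
\begin{equation}\label{eq.zrec}
  \|z_{k+1}\|\leq(1+\Gamma\|d_k\|)\|z_k+d_k\|+\tfrac12\Gamma\|d_k\|^2\leq(\tfrac32+14\Gamma\alpha)\alpha\leq2\alpha.
\end{equation}
This proves the first two bounds by induction. For the third, write
\[
  J_{k+1}^T(\yls_k-\yls_{k+1})=Q_{k+1}(\nabla f_{k+1}+J_{k+1}^T\yls_k).
\]
The vector in parentheses on the right is within $\Lambda\|d_k\|$ of $P_k\nabla f_k$. Moreover, $Q_{k+1}P_k=J_{k+1}^\dagger(J_{k+1}-J_k)P_k$ has norm at most $\Gamma\|d_k\|$. The right-hand side therefore has norm at most $(\Lambda+\Gamma G)\|d_k\|\leq8\Lambda\alpha$.
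\end{proof}

The next lemma shows that the noise reaches the tangential direction only through the filtered variance.

\begin{lemma}\label{lem.error}
The errors $\eta_k:=\|u_k+P_k\nabla f_k\|$ satisfy
\[
  \frac1{\bar k}\sum_{k=0}^{\bar k-1}\E[\eta_k]\leq7\nu+4\Lambda\alpha+\frac{\sqrt{\Lambda\Delta}}{\bar k}.
\]
\end{lemma}
\begin{proof}
Since $P_ku_k=-P_kg_k$, one has $\eta_k\leq\|P_k\xi_k\|+\|Q_ku_k\|$, where $\E[\|P_k\xi_k\|]\leq\nu$. The definition of $u_k$ and \eqref{eq.filtered} give the two expressions
\[
  -Q_ku_k=Q_k\xi_k+J_k^T(y_k-\yls_k)=\pi_t(J_k^TJ_k)\big(Q_k\xi_k+J_k^T(y_{k-1}-\yls_k)\big).
\]
For $k\geq1$, let $M_k:=(J_{k-1}^\dagger J_k)^T$. Then $M_kJ_{k-1}^T=J_k^T$, and $\|M_k\|\leq2$ by \eqref{eq.transfer}. Substituting the first expression at $k-1$ into the second at $k$ yields
\[
  Q_ku_k=\pi_t(J_k^TJ_k)\big(M_kQ_{k-1}u_{k-1}+M_kQ_{k-1}\xi_{k-1}-Q_k\xi_k+J_k^T(\yls_k-\yls_{k-1})\big),
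\]
where all four terms lie in $\Range(J_k^T)$.

After filtering, the two noise terms have expected norms that sum to at most $3\nu$. For the nonlinear class this holds because $\theta_t\snor/\sqrt b\leq\nu$. For the linear class it holds because $M_k=Q_k=Q$ is constant and
\[
  \E[\|\pi_t(A^TA)Q\xi_k\|^2]\leq\frac1b\sum_{i=1}^qw_i\pi_t(s_i^2)^2\leq\nu^2\ \ \text{for all }k.
\]
With Lemma~\ref{lem.steps}, we obtain
\[
  \E[\|Q_ku_k\|]\leq\tfrac12\E[\|Q_{k-1}u_{k-1}\|]+3\nu+2\Lambda\alpha.
\]
In addition, $\E[\|Q_0u_0\|]\leq\nu+\frac14\|\nabla f_0\|$, and $\|\nabla f_0\|^2\leq2\Lambda\Delta$ by smoothness. Summing over $k$ gives $\sum_{k<\bar k}\E[\|Q_ku_k\|]\leq\bar k(6\nu+4\Lambda\alpha)+\sqrt{\Lambda\Delta}$, which proves the claim.
\end{proof}

We now measure progress with the Lagrangian at the least-squares multipliers, as in Fletcher's penalty function \cite{Fletcher}. The estimate for a normalized step is the usual one; see, e.g., \cite{CM}.

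\begin{lemma}\label{lem.upper}
If $K\geq1$, then the output of Algorithm~\ref{alg.main} satisfies $\E[\chi(\hat x)]\leq\epsilon/2$.
\end{lemma}
\begin{proof}
Let $\phi_k:=f_k+c_k^T\yls_k=f_k-\nabla f_k^Tz_k$. Then $\phi_0=f(0)$ and
\[
  \phi_k\geq f(x_k-z_k)-\tfrac12\Lambda\|z_k\|^2\geq\inf f-2\Lambda\alpha^2.
\]
The smoothness of $f+c^T\yls_k$ and Lemma~\ref{lem.steps} give
\begin{align*}
  \phi_{k+1}-\phi_k&\leq(P_k\nabla f_k)^Td_k+\tfrac12\Lambda\|d_k\|^2+z_{k+1}^TJ_{k+1}^T(\yls_{k+1}-\yls_k)\\
  &\leq(P_k\nabla f_k)^Td_k+24\Lambda\alpha^2.
\end{align*}
Since $P_kv_k=0$, one has $(P_k\nabla f_k)^Td_k\leq\alpha(\eta_k-\|u_k\|)\leq\alpha(2\eta_k-\|P_k\nabla f_k\|)$, also when $u_k=0$. Sum over $k$, apply Lemma~\ref{lem.error}, and add $\Lambda\|z_k\|\leq2\Lambda\alpha$ to find
\[
  \E[\chi(\hat x)]\leq\frac{\Delta}{\bar k\alpha}+36\Lambda\alpha+14\nu+\frac{2\sqrt{\Lambda\Delta}}{\bar k}.
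\]
By the choices of $\alpha$, $\bar k$, and $b$, each of these four terms is at most $\epsilon/8$.
\end{proof}

Greater feasibility can be obtained by taking pure normal steps from $\hat x$. By the first inequality in \eqref{eq.zrec}, each such step at least halves $\|J^\dagger c\|$, at a cost of $2t$ products and no samples. These steps have total length at most $5\alpha$, so they increase $\|P\nabla f\|$ by at most $5\Lambda\alpha=\epsilon/60$.

\subsection{A hard objective function}\label{sec.hard}

Fix an integer $N\geq1$ and nonnegative weights $\mu_1,\dots,\mu_q$ with sum $80$. Partition the coordinates of $\R^n$ into blocks $0,\dots,q$ of sizes $n_i\geq N$. In this subsection and the next, $\Pi_i$ denotes the projector onto block $i$. Block $0$ will be the null space of the constraints.

Let $e_{j,i}$ be the $j$th coordinate vector of block $i$. For $j\in[N]$ and $a\in\R^n$, define
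\[
  e_j:=e_{j,0},\qquad h_j:=e_j+\sum_{i=1}^q\sqrt{\mu_i}\,e_{j,i},\qquad a_j:=e_j^Ta,\qquad a^\perp:=a-\sum_{l=1}^Na_le_l.
\]
The vectors $h_j$ are orthogonal and have norm $9$. With $e_0:=0$, put
\[
  p_j(a):=a-\sum_{l\leq j-2}a_le_l-e_{j-1},\qquad \mathcal E_j:=\Span\{e_{l,i}:l<j,\ 0\leq i\leq q\}.
\]
Let $\delta:=1/(4000N)$, $R:=9\sqrt N+2$, and $\langle a\rangle:=\sqrt{1+\|a\|^2}$, and define
\[
  \Phi(a):=\begin{cases}\frac12\|a\|^2&\text{if }\|a\|\leq R,\\ R\|a\|-\frac12R^2&\text{otherwise,}\end{cases}
  \qquad
  \psi(\tau):=\begin{cases}\tau_+^2&\text{if }\tau\leq\frac12,\\ \tau-\frac14&\text{otherwise.}\end{cases}
\]
The hard function is $\bar f:=\Phi-\Psi-\frac1{16}B$, where
\begin{equation}\label{eq.hard}
  \Psi(a):=\sum_{j=1}^N\psi\big(h_j^Ta-\delta\langle a\rangle\big)\ \ \text{and}\ \ B(a):=\sum_{j=1}^N(h_j^Ta)\big(1-4\|p_j(a)\|^2\big)_+^2.
\end{equation}

The terms play the following roles. On block $0$, the gradient of $\Phi-\Psi$ is small only near the vertices of the cube spanned by $e_1,\dots,e_N$. The $j$th term of $B$ removes the stationary points near the vertices whose last nonzero coordinate is $j-1$. In doing so it discloses $h_j$, which is $e_j$ contaminated by a normal component. Term $j+1$ is active only where $a_j$ is close to one and $a^\perp$ is small, so an algorithm must remove both this contamination and the noise before it can proceed.

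We first record the regularity of $\bar f$.

\begin{lemma}\label{lem.regular}
The gradient of $\bar f$ is bounded and $200$-Lipschitz, and $\bar f(0)-\inf\bar f\leq41N$.
\end{lemma}
\begin{proof}
The map $\nabla\Phi$ is the projection onto the ball of radius $R$, so it is bounded and $1$-Lipschitz. The function $\psi'$ is $2$-Lipschitz with values in $[0,1]$, and
\begin{equation}\label{eq.gradPsi}
  \nabla\Psi(a)=\sum_{j=1}^N\psi'\big(h_j^Ta-\delta\langle a\rangle\big)\big(h_j-\delta a/\langle a\rangle\big).
\end{equation}
The map $a\mapsto(h_j^Ta-\delta\langle a\rangle)_{j\in[N]}$ has a Jacobian of norm at most $9+\delta\sqrt N$, and $a\mapsto a/\langle a\rangle$ is $1$-Lipschitz. Thus $\nabla\Psi$ is bounded and Lipschitz with constant $2(9+\delta\sqrt N)^2+\delta N\leq163$.

The convex sets $\{a:\|p_j(a)\|<\frac12\}$ are pairwise disjoint. Indeed, for $j<l$, the components of $p_j(a)$ and $p_l(a)$ along $e_{l-1}$ are $a_{l-1}$ and $a_{l-1}-1$. Each term of $B$ vanishes, along with its gradient, outside its own set. The map $p_j$ is an orthogonal projection followed by a translation, and $h_j^Ta=h_j^Tp_j(a)$. On the $j$th set, with $p=p_j(a)$ and $r=\|p\|$, one finds
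\begin{equation}\label{eq.gradB}
  \nabla B(a)=\big((1-4r^2)^2I-16(1-4r^2)pp^T\big)h_j.
\end{equation}
The matrix in \eqref{eq.gradB} has eigenvalues $(1-4r^2)^2$ and $(1-4r^2)(1-20r^2)$, which lie in $[-1,1]$. Differentiating once more gives
\[
  \|\nabla^2B(a)\|\leq\|h_j\|\big(48r(1-4r^2)+128r^3\big)=9(48r-64r^3)\leq144.
\]
Splitting any segment at the boundaries of the sets shows that $\nabla B$ is $144$-Lipschitz. Hence $\nabla\bar f$ is bounded and has Lipschitz constant at most $1+163+9\leq200$.

Finally, $\bar f(0)=0$, $\Psi(a)\leq9\sqrt N\|a\|$, $\Phi(a)\geq9\sqrt N\|a\|-\frac{81}2N$, and $|B(a)|\leq\frac92$. These bounds imply $\bar f\geq-41N$.
\end{proof}

For $j\in[N]$, call a point $a$ \emph{$j$-limited} if
\begin{equation}\label{eq.limited}
  a_j\leq\|a^\perp\|\ \ \text{and}\ \ \max\{a_l,h_l^Ta\}\leq\delta\|a^\perp\|\ \ \text{for all}\ \ j<l\leq N.
\end{equation}
The next lemma shows that such a point discloses nothing beyond $h_j$ and is not close to stationary.

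\begin{lemma}\label{lem.limited}
If $a$ is $j$-limited for some $j\in[N]$, then
\begin{itemize}
\item[(i)] $\nabla\bar f(a)\in\beta h_j+\Span\{a\}+\mathcal E_j$ for some $\beta\in[-2,2]$, and
\item[(ii)] $\|\Pi_0\nabla\bar f(a)\|+200\|a-\Pi_0a\|>1/32$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Part (i).} The vector $\nabla\Phi(a)$ is a multiple of $a$. For $l>j$, the $l$th term of \eqref{eq.gradPsi} vanishes because $h_l^Ta<\delta\langle a\rangle$. The $l$th term of $B$ has zero gradient as well, because $a_{l-1}\leq\|a^\perp\|$ implies
\[
  \|p_l(a)\|\geq\max\{1-a_{l-1},\|a^\perp\|\}\geq\tfrac12.
\]
For $l\leq j$ one has $p_l(a)\in a+\mathcal E_j$, and for $l<j$ one has $h_l\in\mathcal E_j$. The claim now follows from \eqref{eq.gradPsi} and \eqref{eq.gradB}, with $|\beta|\leq1+\frac1{16}$.

\textbf{Part (ii).} Suppose that the inequality fails, and let $a':=\Pi_0a$. Then $\|a-a'\|\leq1/6400$, and $\|\Pi_0\nabla\bar f(a')\|\leq1/32$ by Lemma~\ref{lem.regular}. Each $p_l(a')$ lies in block $0$ and $\Pi_0h_l=e_l$. Hence \eqref{eq.gradPsi} and \eqref{eq.gradB} give
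\[
  \|\Pi_0\nabla\Psi(a')\|\leq\sqrt N+\delta N\ \ \text{and}\ \ \|\Pi_0\nabla B(a')\|\leq1.
\]
It follows that $\|\nabla\Phi(a')\|<R$, so $\nabla\Phi(a')=a'$ and $\langle a'\rangle\leq1+R\leq12\sqrt N$. Define $\zeta:=a'-\sum_{l=1}^N\psi'(a_l)e_l$. By \eqref{eq.gradPsi},
\begin{equation}\label{eq.zeta}
  \|\Pi_0\nabla(\Phi-\Psi)(a')-\zeta\|\leq2\delta\langle a'\rangle\sqrt N+\delta N\leq25\delta N\leq\tfrac1{128}.
\end{equation}
Consequently $\|\zeta\|\leq\frac1{32}+\frac1{16}+\frac1{128}<\frac18$. For every real $\tau$, the number $|\tau-\psi'(\tau)|$ is the distance from $\tau$ to $\{0,1\}$. Thus there is a vertex $v=\sum_lv_le_l$, with all $v_l\in\{0,1\}$, such that $\|a'-v\|=\|\zeta\|<\frac18$.

Suppose that $v_N=0$, and let $l$ be the smallest index with $v_l=\dots=v_N=0$. Then $p_l(v)=0$, so $\|p_l(a')\|<\frac18$, and \eqref{eq.gradB} gives
\[
  e_l^T\nabla B(a')\geq\tfrac{15}{16}\cdot\tfrac{11}{16}>\tfrac58.
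\]
Since $|a_l|<\frac18$, one also has $e_l^T\zeta=-|a_l|\leq0$. With \eqref{eq.zeta}, this gives $e_l^T\nabla\bar f(a')<\frac1{128}-\frac5{128}=-\frac1{32}$, a contradiction.

Therefore $v_N=1$, so that $a_N>\frac78$ while $\|a^\perp\|\leq\frac18+\frac1{6400}$. This is again a contradiction, since \eqref{eq.limited} implies $a_N\leq\|a^\perp\|$.
\end{proof}

\subsection{Lower bound}\label{sec.lower}

Fix a linear class, a degree $t\geq1$, and an integer $b\geq1$ such that
\begin{equation}\label{eq.b}
  b-1\leq2^{-14}\,V(t)/\epsilon^2.
\end{equation}
Every $b$ qualifies if $V(t)=\infty$. Let $\bar w_i:=w_i/(32\epsilon)^2$. We show that each link of the chain costs either $b$ samples or $2t$ products.

The first step is to choose the weights $\mu_i$ so that no polynomials of degree $t$ can isolate $e_j$ from fewer than $b$ noisy copies of $h_j$.

\begin{lemma}\label{lem.weights}
There are nonnegative weights $\mu_1,\dots,\mu_q$ with sum $80$ that have the following property. For any index set $\mathcal I$ with $|\mathcal I|\leq b-1$, any polynomials $(\varpi_\ell)_{\ell\in\mathcal I}$ of degree at most $t$, and any numbers $\beta_\ell\in[-2,2]$, the polynomial $\varpi:=\sum_{\ell\in\mathcal I}\beta_\ell\varpi_\ell$ satisfies
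\[
  \sum_{i=1}^q\mu_i\varpi(s_i^2)^2+\sum_{\ell\in\mathcal I}\sum_{i=0}^q\bar w_i\varpi_\ell(s_i^2)^2\geq4\varpi(0)^2.
\]
\end{lemma}
\begin{proof}
If $b=1$, then $\varpi=0$ and any weights will do. Otherwise, for weights $\mu$ and a polynomial $\pi$, let
\[
  H(\mu,\pi):=\sum_{i=1}^q\mu_i\pi(s_i^2)^2+\frac1{4(b-1)}\sum_{i=0}^q\bar w_i\pi(s_i^2)^2.
\]
Let $\pi$ be a filter of degree $t$. If it is stable, then the second term is at least $4$ by \eqref{eq.Vlin} and \eqref{eq.b}. If it is not stable, then some choice of $\mu$ makes the first term exceed $80/16$. Hence $\max_\mu H(\mu,\pi)\geq4$ for every filter.

The function $H$ is continuous, affine in $\mu$ on a compact simplex, and convex in $\pi$ on the affine space of filters. By the minimax theorem \cite{Sion}, the maximum over $\mu$ and the infimum over $\pi$ can be exchanged. Thus a single $\mu$ satisfies $H(\mu,\pi)\geq4$ for all filters, and by homogeneity $H(\mu,\varpi)\geq4\varpi(0)^2$. The Cauchy--Schwarz inequality gives $\varpi(\tau)^2\leq4(b-1)\sum_\ell\varpi_\ell(\tau)^2$ for all $\tau$, which completes the proof.
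\end{proof}

Next we show that random rotations confine an arbitrary algorithm to a linear span. Let $U\in\R^{n\times n}$ and $W\in\R^{m\times m}$ be independent, uniformly distributed orthogonal matrices. An \emph{inward request} to $U$ submits a vector $x$ and receives $U^Tx$. An \emph{outward request} submits a vector $z$ and receives $Uz$. Requests to $W$ are defined in the same way. The following lemma adapts \cite[Lemma~4]{Shamir} to two matrices and general outward requests.

\begin{lemma}\label{lem.rotation}
Let $\Xi$ be a random element independent of $(U,W)$. Suppose that at most $S$ requests are made, each determined by $\Xi$ and the earlier answers. Then, on an enlarged probability space, there are standard Gaussian vectors $\gamma_1,\dots,\gamma_S\in\R^n$ and $\gamma_1',\dots,\gamma_S'\in\R^m$, independent of each other and of $\Xi$, such that the following holds almost surely. Every inward answer from $U$ lies in the span of $\gamma_1,\dots,\gamma_S$ and the vectors submitted in earlier outward requests to $U$. The same is true for $W$ with $\gamma_1',\dots,\gamma_S'$.
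\end{lemma}
\begin{proof}
We construct $(\gamma_s,\gamma_s')$ at request $s$. Let the \emph{past} consist of $\Xi$, the earlier answers, and the Gaussian vectors already constructed. Let $\mathcal K$ be the span of the earlier inward answers from $U$ and outward submissions to $U$. The past determines $U$ on $\mathcal K$. Conditioned on the past, the restriction of $U$ to $\mathcal K^\perp$ is a uniformly distributed isometry onto $(U\mathcal K)^\perp$, and the analogous statement holds independently for $W$. This follows by induction from the invariance of the uniform distribution, since each answer reveals only the image or preimage of one vector determined by the past, and the construction below adds only independent randomness.

Suppose that request $s$ is inward to $U$, and write its vector as $x=x'+x''$ with $x'\in U\mathcal K$ and $x''\perp U\mathcal K$. If $x''\neq0$, then $U^Tx''/\|x''\|$ is conditionally uniform on the unit sphere of $\mathcal K^\perp$. Multiply it by an independent chi-distributed variable with $\dim\mathcal K^\perp$ degrees of freedom, add an independent standard Gaussian vector in $\mathcal K$, and call the result $\gamma_s$. In all other cases, including when fewer than $s$ requests are made, draw $\gamma_s$ afresh. Define $\gamma_s'$ in the same way for $W$.

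Conditioned on the past, $(\gamma_s,\gamma_s')$ is standard Gaussian, which proves the independence claim. An inward answer from $U$ at request $s$ lies in $\mathcal K+\Span\{\gamma_s\}$, and likewise for $W$. The span claim follows by induction.
\end{proof}

We can now prove the inequality that couples the two budgets.

\begin{lemma}\label{lem.lower}
Let $N:=\lfloor K/10^7\rfloor\geq1$, and let $b$ satisfy \eqref{eq.b}. Consider an algorithm that uses at most $N_g$ samples and $N_J$ products on every problem in the linear class, where
\begin{equation}\label{eq.budget}
  \frac{N_g}b+\frac{N_J}{2t}<N.
\end{equation}
Then the class contains a problem with additive isotropic Gaussian noise on which the algorithm returns an $\epsilon$-stationary point with probability less than $1/2$.
\end{lemma}
\begin{proof}
\textbf{Step 1: The problem.} Take $\mu$ from Lemma~\ref{lem.weights}. For a large number $\bar n$, let $n_i:=\lfloor\bar n\bar w_i\rfloor\geq N$, $n:=\sum_in_i$, and $m:=n-n_0$. Let $D:=\sum_is_i\Pi_i$, and let $A_0$ consist of the last $m$ rows of $D$. We identify $\R^m$ with the vectors in $\R^n$ that vanish on block $0$, so that both $A_0$ and $A_0^T$ act as $D$. For orthogonal matrices $U$ and $W$, and with $\rho:=6400\epsilon/\Lambda$, define
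\[
  f(x):=32\epsilon\rho\,\bar f(U^Tx/\rho)\ \ \text{and}\ \ c(x):=Ax,\ \ \text{where}\ \ A:=WA_0U^T.
\]
The gradient returned by the $\ell$th sample is
\[
  32\epsilon\,U\big(\nabla\bar f(a)+\xi_\ell\big),\ \ \text{where}\ \ a=U^Tx/\rho
\]
and the vectors $\xi_\ell\sim\mathcal N(0,I/\bar n)$ are independent. For fixed $U$, the noise is additive, isotropic, and Gaussian. Its variance in the $i$th singular subspace is $(32\epsilon)^2n_i/\bar n\leq w_i$.

By Lemma~\ref{lem.regular}, $\nabla f$ is bounded and $\Lambda$-Lipschitz, and $f(0)-\inf f\leq32\epsilon\rho\cdot41N\leq\Delta$. The problem therefore belongs to the class, with $\Gamma=0$. Moreover,
\begin{equation}\label{eq.chihard}
  \chi(x)=32\epsilon\big(\|\Pi_0\nabla\bar f(a)\|+200\|a-\Pi_0a\|\big).
\end{equation}

\textbf{Step 2: A likely event.} Draw $U$ and $W$ independently and uniformly. Let $\Xi$ consist of the algorithm's random seed and $\xi_1,\dots,\xi_{N_g}$. Each call can be answered by one inward request followed by one outward request:
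\begin{itemize}
\item A sample obtains $a=U^T(x/\rho)$, which determines $f(x)$, and submits $\nabla\bar f(a)+\xi_\ell$ to $U$.
\item A product $Av$, including $c(v)$, obtains $U^Tv$ and submits $DU^Tv$ to $W$.
\item A product $A^Ty$ obtains $W^Ty$ and submits $DW^Ty$ to $U$.
\end{itemize}
Add a last inward request that obtains $U^T(\hat x/\rho)$ for the output $\hat x$, and apply Lemma~\ref{lem.rotation} with $S=2(N_g+N_J)+1$.

Let $\mathcal G$ be the family made up of the \emph{coordinate members} $e_{j,i}$, for $j\in[N]$ and $0\leq i\leq q$, and the \emph{Gaussian members}
\[
  \Pi_i\xi_\ell/\sqrt{\bar w_i}\ \ (i\geq0),\qquad\Pi_i\gamma_s/\sqrt{n_i}\ \ (i\geq0),\qquad\Pi_i\gamma_s'/\sqrt{n_i}\ \ (i\geq1),
\]
for $\ell\in[N_g]$ and $s\in[S]$. The size of $\mathcal G$ does not depend on $\bar n$, and its Gaussian members are independent. By the law of large numbers, its Gram matrix tends to $I$ in probability as $\bar n\to\infty$. Choose $\bar n$ so that, with probability greater than $1/2$, the Gram matrix is within $\delta':=\delta/20$ of $I$ in norm. The rest of the argument is deterministic and takes place on this event, on which $\mathcal G$ is linearly independent.

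\textbf{Step 3: Phases.} Divide the calls into consecutive phases, ending a phase as soon as it contains $b$ samples or $2t$ products. By \eqref{eq.budget}, fewer than $N$ phases are completed. Hence every inward request, including the last, is made during some phase $j\leq N$, at a time when at most $b-1$ samples and fewer than $2t$ products of that phase have been completed.

Let $\mathcal S_j$ be the span of $\mathcal E_j$, the blocks of all $\gamma_s$ and $\gamma_s'$, and the blocks of the vectors $\xi_\ell$ used before phase $j$. This space is invariant under $D$. Consider a time in phase $j$ at which $k$ products and the samples indexed by $\mathcal I$ have been completed within the phase. We claim that every outward submission so far has the form
\begin{equation}\label{eq.form}
  a^\circ+\sum_{\ell\in\mathcal I}r_\ell(D)(\beta_\ell h_j+\xi_\ell)\ \ \text{with}\ \ a^\circ\in\mathcal S_j.
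\end{equation}
Here $\beta_\ell\in[-2,2]$ depends only on the sample $\ell$. The polynomials $r_\ell$ have degree at most $k$, and they are even for submissions to $U$ and odd for submissions to $W$. By Lemma~\ref{lem.rotation}, whenever the claim holds, the next inward answer has the same form with the parity of its matrix.

\textbf{Step 4: While the claim holds, inward answers from $U$ are $j$-limited.} Let $a$ be such an answer. Write $r_\ell(\tau)=\varpi_\ell(\tau^2)$, where $\varpi_\ell$ has degree at most $t$, and put $\varpi:=\sum_{\ell\in\mathcal I}\beta_\ell\varpi_\ell$. Expand $a$ in $\mathcal G$, and let $\lambda$ be the vector of its coefficients on all members other than $e_1,\dots,e_N$.

The vector $a^\perp$ has the same coefficients on these members. The bound on the Gram matrix therefore gives $\|a^\perp\|^2\geq(1-\delta')\|\lambda\|^2$, and so $\|\lambda\|\leq\frac32\|a^\perp\|$. By \eqref{eq.form}, the entries of $\lambda$ include $\sqrt{\mu_i}\,\varpi(s_i^2)$ for $i\geq1$, as well as $\sqrt{\bar w_i}\,\varpi_\ell(s_i^2)$ for $\ell\in\mathcal I$ and $i\geq0$. Lemma~\ref{lem.weights} then gives $|\varpi(0)|\leq\frac12\|\lambda\|$.

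The part of the expansion on the coordinate members lies in $\varpi(D^2)h_j+\mathcal E_j$. Its inner product with $e_j$ is $\varpi(0)$, and it is orthogonal to $e_l$ and $h_l$ for $l>j$. The part on the Gaussian members has inner product at most $\delta'\|h\|\|\lambda\|$ in absolute value with any $h$ in the span of the coordinate members. Thus
\[
  a_j\leq(\tfrac12+\delta')\|\lambda\|\leq\|a^\perp\|\ \ \text{and}\ \ \max\{a_l,h_l^Ta\}\leq9\delta'\|\lambda\|\leq\delta\|a^\perp\|\ \ \text{for }l>j,
\]
which is \eqref{eq.limited}.

\textbf{Step 5: Induction.} The claim holds before the first call. A product multiplies a vector of the form \eqref{eq.form} by $D$ and passes it to the other matrix. This raises the degrees by one and switches the parity, as required. A sample is taken at a point $a$ of the form \eqref{eq.form}, which is $j$-limited by Step~4. By Lemma~\ref{lem.limited}(i), the vector that it submits lies in
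\[
  (\beta_\ell h_j+\xi_\ell)+\Span\{a\}+\mathcal E_j
\]
for some $\beta_\ell\in[-2,2]$. This has the form \eqref{eq.form} once $\ell$ is added to $\mathcal I$. When phase $j$ ends, every vector of the form \eqref{eq.form} belongs to $\mathcal S_{j+1}$, so the claim holds at the start of the next phase.

The claim thus holds throughout, and $U^T\hat x/\rho$ is $j$-limited for some $j\leq N$. By Lemma~\ref{lem.limited}(ii) and \eqref{eq.chihard}, $\chi(\hat x)>\epsilon$. The probability of success, averaged over $(U,W)$, is therefore less than $1/2$, and so it is less than $1/2$ for some fixed pair $(U,W)$.
\end{proof}

\subsection{Complexity results}\label{sec.main}

To carry the lower bound over to the nonlinear class, we place the normal noise on the singular values where it is hardest to filter. The weights below are those of the classical extrapolation design of Hoel and Levine \cite{HL}.

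\begin{lemma}\label{lem.embed}
For every nonlinear class and every $t\geq1$, there is a linear class contained in it whose filtered variance at $t$ is at least the value in \eqref{eq.Vnon}.
\end{lemma}
\begin{proof}
Let $q:=t+1$, and let $s_1^2<\dots<s_q^2$ be the points of $[1,\kappa^2]$ at which the polynomial \eqref{eq.cheb} takes the values $(-1)^{i-1}\theta_t$. Let $\mathcal L_i$ be the Lagrange basis polynomials for these points. Every filter $\pi$ of degree $t$ satisfies
\begin{equation}\label{eq.lagrange}
  1=\sum_{i=1}^q\mathcal L_i(0)\,\pi(s_i^2).
\end{equation}
Since $\mathcal L_i(0)$ has sign $(-1)^{i-1}$, applying \eqref{eq.lagrange} to \eqref{eq.cheb} shows that the positive numbers $\theta_t|\mathcal L_i(0)|$ sum to one. Set $w_0:=\stan^2$ and $w_i:=\snor^2\theta_t|\mathcal L_i(0)|$ for $i\in[q]$. The resulting linear class is contained in the nonlinear class.

By \eqref{eq.lagrange}, every filter satisfies $\sum_{i=1}^q(w_i/\snor^2)|\pi(s_i^2)|\geq\theta_t$. Hence no filter is stable if $\theta_t>1/4$, and in any case Jensen's inequality gives $\sum_{i=1}^qw_i\pi(s_i^2)^2\geq\theta_t^2\snor^2$.
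\end{proof}

We now state the main result.

\begin{theorem}\label{thm.main}
There is a universal constant $C\geq1$ such that the following hold for every linear or nonlinear class from Section~\ref{sec.model} with $K=\Lambda\Delta/\epsilon^2\geq C$, and for every integer $t\geq1$.
\begin{itemize}
\item[(i)] If $V(t)<\infty$, then Algorithm~\ref{alg.main} solves the class with a budget satisfying
\[
  N_J\leq CKt\ \ \text{and}\ \ N_g\leq CK\big(1+V(t)/\epsilon^2\big).
\]
\item[(ii)] If any algorithm solves the class with a budget satisfying $N_J\leq Kt/C$, then $V(t)<\infty$ and
\[
  N_g\geq K\big(1+V(t)/\epsilon^2\big)/C.
\]
This remains true if the algorithm is required to succeed only on the problems in the class that have linear constraints and additive isotropic Gaussian noise.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Part (i).} The algorithm uses $\bar kb$ samples and at most $\bar k(4t+1)$ products. By Lemma~\ref{lem.upper} and Markov's inequality, it succeeds with probability at least $1/2$.

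\textbf{Part (ii).} By Lemma~\ref{lem.embed}, it suffices to consider a linear class. Take $C\geq2^{17}\cdot10^7$. Then $N=\lfloor K/10^7\rfloor\geq K/(2\cdot10^7)$ and $N_J\leq Nt$. By Lemma~\ref{lem.lower}, inequality \eqref{eq.budget} must fail, so $N_g\geq Nb/2$ for every $b$ satisfying \eqref{eq.b}. Since $N_g$ is finite, so is $V(t)$. The choice
\[
  b=1+\lfloor2^{-14}V(t)/\epsilon^2\rfloor\geq2^{-15}\big(1+V(t)/\epsilon^2\big)
\]
gives the stated bound.
\end{proof}

For the nonlinear class, the theorem can be inverted to give the number of products as a function of the number of samples.

\begin{corollary}\label{cor.frontier}
Consider a nonlinear class with $K\geq C$, and let $N_*:=K(1+\stan^2/\epsilon^2)$. If $N_g<N_*/C$, then no budget $(N_g,N_J)$ suffices to solve the class. If $N_g\geq2CN_*$, then the least $N_J$ that suffices is given by \eqref{eq.frontier}, with universal constants.
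\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm.main}(ii) with $t$ large, since $V(t)\geq\stan^2$. For the second, let $X:=K\snor^2/(N_g\epsilon^2)$.

For the upper bound, take $t=\lceil\frac\kappa4\log(64+8CX)\rceil$. By \eqref{eq.theta}, $\theta_t^2\leq\min\{1/16,1/(2CX)\}$. Algorithm~\ref{alg.main} then uses at most $CN_*+C\theta_t^2XN_g\leq N_g$ samples and $O(\kappa K\log(2+X))$ products.

For the lower bound, suppose that $(N_g,N_J)$ suffices, and let $t:=\max\{1,\lceil CN_J/K\rceil\}$. Theorem~\ref{thm.main}(ii) gives $\theta_t^2\leq\min\{1/16,C/X\}$. By \eqref{eq.theta}, this implies $t\geq\frac\kappa8\log\max\{16,X/C\}$. Since $\theta_1=\frac{\kappa^2-1}{\kappa^2+1}>\frac14$, it also implies $t\geq2$. Hence $N_J\geq Kt/(2C)=\Omega(\kappa K\log(2+X))$.
\end{proof}

To see the size of the effect, fix $\Lambda$, $\Delta$, and $\snor$, and let $\epsilon\to0$ with $\stan\leq\epsilon$. Corollary~\ref{cor.frontier} gives the following optimal pairs, where $0<\varsigma<2$ is fixed and the constant in the first sample budget is sufficiently large.
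\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
sample budget & $\Theta(\epsilon^{-2})$ & $\Theta(\epsilon^{-4+\varsigma})$ & $\Theta(\epsilon^{-4})$ or more\\
\hline
least number of products & $\Theta(\kappa\epsilon^{-2}\log\frac1\epsilon)$ & $\Theta(\kappa\epsilon^{-2}\log\frac1\epsilon)$ & $\Theta(\kappa\epsilon^{-2})$\\
\hline
\end{tabular}
\end{center}
In particular, an algorithm with $O(\kappa\epsilon^{-2})$ products falls under Theorem~\ref{thm.main}(ii) with $t=O(\kappa)$. Then $\theta_t$ is bounded away from zero by \eqref{eq.theta}, and $\Omega(\epsilon^{-4})$ samples are needed. No algorithm is optimal in both resources.

The result for linear classes shows that this conflict depends on the spectrum and not only on the condition number. For example, the $q\times(q+1)$ first-difference matrix has $q$ singular values and a condition number $\kappa$ of order $q$. For its rescaled spectrum, the filter that vanishes at every $s_i^2$, $i\in[q]$, gives $V(q)=w_0$. Thus $O(\kappa K)$ products already yield the optimal number of samples, however large the normal noise is.

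\section{Conclusion}\label{sec.conclusion}

For problems with uniformly full-rank Jacobians and a feasible starting point, we have characterized the dimension-independent budgets of gradient samples and Jacobian products that suffice to reach approximate stationarity, up to a universal constant factor in each. A fixed polynomial filter with a warm-started multiplier is optimal along the whole trade-off curve. When normal noise dominates, a logarithmic cost of the kind incurred by the shrinking tolerances of \cite{CRZ} is unavoidable for every matrix-free algorithm that is optimal in samples.

Our lower bound uses a dimension that is large relative to the budgets, and it relies on the noise being drawn afresh for every sample. We have not determined the trade-off in a fixed dimension, when realizations of $\omega$ can be reused, or when products with the Hessian of the Lagrangian are available.

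\end{document}
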